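# Private LASSO without Standardization: A Scale-Free Mechanism and Minimax Rates under Heterogeneous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a polynomial-time $(\varepsilon,\delta)$-differentially private LASSO that needs no bound on, and no prior estimate of, the scale of any covariate. With $M$ samples, $N$ arbitrary covariates and bounded responses, its clipped training loss is, with high probability, at most the optimal value of the standardized LASSO at $\lambda=O(\log(MN/\delta)/\sqrt{M\varepsilon})$. We then consider well-specified linear models with bounded signal and noise, whose coefficients have bounded $\ell_1$ norm once each covariate is normalized by its $q$-th moment. For $N\ge M$ and small $\delta$, the private minimax excess risk is, up to logarithmic factors,

$$M^{-1/2}+(M\varepsilon)^{-\theta(q)},\qquad \theta(q)=\min\Big\{1-\frac1q,\ \frac{q}{q+2},\ \frac23\Big\}.$$

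A piecewise linear predictor built by the mechanism attains this rate without knowing $q$ or the scales. For sparse signals and Gaussian covariates with arbitrary variances and non-degenerate correlations, the same mechanism attains the rate known for homogeneous covariates, again up to logarithms.

## I. Introduction

The LASSO [1] is normally applied to standardized covariates. Under differential privacy (DP) [2], this preliminary step can be harder than the regression. Sparse regression needs a sample size that is only logarithmic in $N$. Accurately publishing the scales of $N$ binary covariates amounts to releasing their marginals, which needs about $\sqrt N$ samples [3].

Tanzawa and Sakata [4] examined the consequences of unequal scales in the proportional regime, also studied in [5], [6]. Using approximate message passing and an average-case privacy criterion, they found that heterogeneity destabilizes objective perturbation and that noise matched to the scales restores stability. Their noise is computed from those scales, however, and the privacy cost of computing it is not included. They ask for designs that avoid this cost and for a treatment of correlated covariates.

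Worst-case guarantees rely on similar information. Private Frank–Wolfe methods achieve a privacy cost of $(M\varepsilon)^{-2/3}$ when all entries obey a known bound [7], [8]. With a known fourth-moment bound, Hu et al. [9] obtain $(M\varepsilon)^{-2/5}$, also allowing heavy-tailed responses. Private hard thresholding [10] and recent support recovery methods [11] bound or clip the covariates at prescribed levels. Private greedy coordinate descent [12] exploits unequal scales but takes them as input. Rank-based feature selection [13] needs no scales but does not provide LASSO oracle inequalities for general designs.

This paper shows that the scales need not be known. Our mechanism selects a covariate and its scale together, and charges each sample only for the covariates that are selected.

Several ingredients come from earlier work. Forward and backward steps follow the stagewise LASSO [14], selection uses the exponential mechanism [15], and dyadic scale candidates appear in [16]. Charging individual samples and removing exhausted ones was developed in [17]–[20]. High-leverage samples are filtered for private least squares in [21]. We combine these ideas through a quadratic charging rule and a bound on the number of samples it removes.

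### A. Our contribution

- We give a mechanism that is private on all real datasets and equivariant under rescaling of the covariates. With high probability, each point of its regularization path exactly solves a weighted Huber LASSO on the retained samples (Theorems III.1 and III.2).
- For every design and bounded responses, its clipped predictions compete with the standardized LASSO. The regularization level is optimal up to one logarithm (Theorem III.3).
- For well-specified models with bounded signal and noise, we determine the minimax rate for every moment order $q>1$, up to logarithms (Theorem IV.1). The exponent changes form at $q=2$ and $q=4$. Four moments and unknown scales give the same rate as entries with a known bound.
- For correlated Gaussian covariates with unknown variances, we obtain the usual private sparse regression rate without knowing the sparsity (Theorem IV.2).

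## II. Randomization without Standardization

### A. Privacy criterion and benchmark

Let $\mathcal D=\{y,F\}$, where $y\in\mathbb R^M$ and $F\in\mathbb R^{M\times N}$ has rows $F_\mu$. A mechanism is $(\varepsilon,\delta)$-DP if

$$\mathbb P_{\mathcal D}(E)\le e^\varepsilon\,\mathbb P_{\mathcal D'}(E)+\delta$$

for every output event $E$ and all datasets that differ in one sample. Throughout, $M\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/M$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Write $\|F_{A,i}\|$ for the Euclidean norm of column $i$ over the rows in $A$, and $\|F_{\cdot i}\|$ for its norm over all rows. Our benchmark is the standardized LASSO,

$$\mathrm{OPT}_\lambda=\min_x\Big\{\frac1{2M}\|y-Fx\|^2+\lambda\sum_i s_i|x_i|\Big\},\qquad s_i=\frac{\|F_{\cdot i}\|}{\sqrt M}.\tag{1}$$

The mechanism uses the Huber loss $\ell(r)$, equal to $r^2/2$ for $|r|\le1$ and to $|r|-1/2$ otherwise. We put $\psi=\ell'$ and write $[u]$ for the projection of $u$ onto $[-\frac12,\frac12]$.

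### B. Varying covariate strength and individual influence

Exact standardization would not bound the influence of a sample, because a standardized entry can be as large as $\sqrt M$. When $N\gg M$, every sample may be extreme in some column.

A single standardized column, on the other hand, has few large entries. If privacy is charged only on selected columns, a short sequence of selections exhausts few samples. We arrange that each selection lowers a LASSO objective by a fixed amount, which keeps the sequence short.

## III. Scale-Free LASSO Path and Effect of Privacy Noise

### A. Scores and noise allocation

Fix a sufficiently large absolute constant $C_0$ and set

$$\Lambda=C_0\log\frac{MN}{\delta},\qquad m=\Big\lceil\frac{8\Lambda^2}{\varepsilon}\Big\rceil,\qquad J=\lceil\log_2M\rceil.$$

Stage $t\in\{0,\dots,J\}$ has a level and a truncation threshold,

$$\gamma_t=2^{J-t}\Lambda,\qquad \tau_t=\min\{m^{-1/2},\,\gamma_t/m\}.$$

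Draw independent uniform $U_i\in[0,1)$. The candidate scales $\mathcal W_i$ are the points of the grid $2^{U_i+\mathbb Z}$ that lie in $[\,|F_{\mu i}|,\,M|F_{\mu i}|\,]$ for some $\mu$.

A *move* $(i,w,\sigma)$, with $\sigma=\pm1$, adds $\sigma\gamma/w$ to $x_i$. The first move on coordinate $i$ may use any $w\in\mathcal W_i$. It *admits* the coordinate and fixes $w_i=w$ for its later moves.

Given a set $A$ of active samples, put $z_\mu=F_{\mu i}/w$ and

$$G_i(w)=\sum_{\mu\in A}z_\mu\,\mathbb I(|z_\mu|\le\tau)\,\psi(y_\mu-F_\mu x),\qquad Q_i(w)=\sum_{\mu\in A}\chi(z_\mu),$$

where $\chi(z)=z^2$ for $|z|\le\tau$ and $\chi(z)=1/m$ otherwise. A move on an admitted coordinate has score $u=u_0$, where

$$u_0=\begin{cases}\sigma G_i(w)/\gamma-20,&\sigma x_i\ge0,\\ \sigma G_i(w)/\gamma+8,&\sigma x_i<0.\end{cases}$$

A move on any other coordinate has score

$$u=\min\{u_0,\ 6-Q_i(w),\ Q_i(w/2)-3\}.\tag{2}$$

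The last two terms test that $w$ is neither too small nor too large. One further option, *stop*, has score $0$.

We perturb the scores by independent Gumbel noise. In gradient units, this noise has variance proportional to the squared scale of the covariate. It thus lies between isotropic noise and the Gram-based noise of [4], whose variance is proportional to the fourth power of the scale.

### B. Algorithm

**Algorithm 1:** $\mathrm{Path}(B,n)$, for a pool $B$ of samples and a public number $n$.

1. Set $x=0$, $K=0$ and $\mathrm{lev}(\cdot)\equiv0$. No coordinate is admitted. Record $(x,\mathrm{lev},\tau_0)$ as stage $0$.
2. For $t=1,\dots,J$, set $\gamma=\gamma_t$ and $\tau=\tau_t$, and repeat:
   - If $14(K+1)>n\tau^2$, halt and return the last record.
   - Compute the scores on $A=\{\mu\in B:\mathrm{lev}(F_\mu)\le\tau^2\}$.
   - Draw the option maximizing $\Lambda u+\eta$, with a fresh standard Gumbel variable $\eta$ for each option.
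   - If it is *stop*, record $(x,\mathrm{lev},\tau)$ and end the stage.
   - If it is $(i,w,\sigma)$, make the move, add $(f_i/w)^2$ to $\mathrm{lev}(f)$, and increase $K$ by one.
3. Return the last record.

At every time, including at a record, $A$ denotes the set given by the formula in step 2. It can only shrink during a call.

The full mechanism starts from $B_0=\{1,\dots,M\}$ and calls $\mathrm{Path}(B_l,2^{-l}M)$ for $l=0,\dots,J$. The pool $B_{l+1}$ consists of the members of $B_l$ that are inactive at the returned record $(\widehat x^{(l)},\mathrm{lev}^{(l)},\tau^{(l)})$. The history of draws is published, and the sets of samples are not.

The final predictor is

$$\widehat h(f)=[f^\top\widehat x^{(l)}]\quad\text{for the first }l\text{ with }\mathrm{lev}^{(l)}(f)\le(\tau^{(l)})^2,\tag{3}$$

with $\widehat h(f)=0$ if there is no such $l$. Only Theorem IV.1 needs the calls after the first.

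### C. Results: privacy, stability and training loss

**Theorem III.1 (Privacy and equivariance).** *The history is $(\varepsilon,\delta)$-DP over all real datasets and is computed in $O(NM^3\log M)$ real-number operations. If each column $i$ is multiplied by some $a_i\ne0$, then, in distribution, each recorded $x_i$ is divided by $a_i$ and the predictions are unchanged.*

Let $\mathrm{top}_i$ be the sum of the $m$ largest absolute entries of column $i$, or of all of them if there are fewer than $m$.

**Theorem III.2 (Exact solutions on the retained samples).** *For every dataset, with probability at least $1-\delta$, each record of the first call minimizes*

$$\sum_{\mu\in A}\ell(y_\mu-F_\mu x)+\sum_i\lambda_i|x_i|\tag{4}$$

*for some weights satisfying*

$$\gamma\|F_{A,i}\|\le\lambda_i\le100\big(\gamma\|F_{\cdot i}\|+\mathrm{top}_i\big).$$

*The number $K$ of moves made up to that record satisfies*

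$$\|x\|_0\le K\le\gamma^{-2}\sum_\mu\ell(y_\mu),\qquad M-|A|\le7K\max\{m,\,m^2/\gamma^2\}.$$

For $\gamma\ge\sqrt m$ we have $\mathrm{top}_i\le\gamma\|F_{\cdot i}\|$. Up to constants, the weights then lie between the standardizing weights of the retained data and those of the full data. Each move costs $O(\Lambda^2/\varepsilon)$ samples on average. The next result accounts for the loss on those samples.

**Theorem III.3 (Oracle inequality for every design).** *Let $F$ be arbitrary, $|y_\mu|\le\frac12$ and $M\ge17m$. With probability at least $1-\delta$, the first call records the stage with $10m\le\gamma^2<40m$, and its vector $\widehat x$ satisfies*

$$\frac1{2M}\sum_{\mu=1}^M\big(y_\mu-[F_\mu\widehat x]\big)^2\le\mathrm{OPT}_\lambda,\qquad \lambda=\frac{C\Lambda}{\sqrt{M\varepsilon}}.\tag{5}$$

*Conversely, let $\varepsilon\ge1/M$, $\delta\le1/(50M)$ and $\lambda<1/(6\sqrt{M\varepsilon})$. No $(\varepsilon,\delta)$-DP predictor has training loss at most $\mathrm{OPT}_\lambda$ with probability above $5/6$ on all such datasets.*

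These theorems are proved in Appendices A, B and D.

## IV. Minimax Analysis

We now assume that the samples are i.i.d. copies of $(f,y)$, where

$$y=f^\top x^{(0)}+\xi,\qquad \mathbb E[\xi\mid f]=0,\qquad |\xi|\le\tfrac12.\tag{6}$$

The excess generalization error of a predictor $h$ is $\mathcal E(h)=\mathbb E_f(h(f)-f^\top x^{(0)})^2$.

### A. Privacy–accuracy trade-off under moment normalization

For $1<q\le\infty$, let $\mathcal C_q(R)$ be the class of laws (6) with

$$|f^\top x^{(0)}|\le\tfrac12\ \text{ almost surely},\qquad \sum_i|x^{(0)}_i|\,\|f_i\|_{L_q}\le R.$$

This class is invariant under rescaling of the covariates. It allows arbitrary correlations and imposes nothing on covariates whose coefficient is zero. Ordinary standardization corresponds to $q=2$. Define

$$\theta(q)=\begin{cases}1-1/q,&1<q\le2,\\ q/(q+2),&2\le q\le4,\\ 2/3,&4\le q\le\infty.\end{cases}$$

**Theorem IV.1 (Minimax rate).** *For every $q>1$, every $R\ge1$ and every law in $\mathcal C_q(R)$, the predictor (3) satisfies*

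$$\mathbb E\,\mathcal E(\widehat h)\le CR^{4/3}\Lambda^3\big(M^{-1/2}+(M\varepsilon)^{-\theta(q)}\big).$$

*If $N\ge M$, $\varepsilon\ge1/M$ and $\delta\le1/(50M)$, then every $(\varepsilon,\delta)$-DP predictor $h$ satisfies*

$$\sup_{\mathcal C_q(1)}\mathbb E\,\mathcal E(h)\ge c\big(M^{-1/2}+(M\varepsilon)^{-\theta(q)}\big),$$

*even if it is given the law of $f$.*

The mechanism uses neither $q$ nor $R$. On $\mathcal C_q(1)$, complete public knowledge of the covariate distribution therefore improves the minimax risk by at most logarithmic factors. For constant $\varepsilon$ and $q\ge2$, the rate is the non-private rate $M^{-1/2}$.

The three exponents come from different hard instances. For $q\le2$, each covariate is supported on its own rare group. For $2\le q\le4$, many covariates are large on the same small subpopulation. For $q\ge4$, bounded covariates are already hardest, and the rate agrees with that of [7], [8].

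### B. Sparse signals under correlated Gaussian covariates

The next result allows correlations in the heterogeneous Gaussian design of [4]. Its output is an ordinary coefficient vector, with no clipping.

**Theorem IV.2 (Sparse rate).** *In (6), let $f\sim\mathcal N(0,\Sigma)$ with arbitrary variances $v_i>0$, and let the eigenvalues of the correlation matrix be at least $\phi^2>0$. Write $\|x\|_\Sigma^2=x^\top\Sigma x$. Suppose that $x^{(0)}$ has at most $k\ge1$ non-zero entries and that $\|x^{(0)}\|_\Sigma\le1$. Put $\bar k=k/\phi^2$. If $M\ge C\Lambda^3\bar k/\varepsilon$, then with probability at least $1-\delta$ the vector $\widehat x$ returned by the first call satisfies*

$$\|\widehat x-x^{(0)}\|_\Sigma^2\le C\Big(\frac{\Lambda^2\bar k}{M}+\frac{\Lambda^5\bar k^2}{M^2\varepsilon^2}\Big).$$

For constant $\phi$, this is the rate of [10] up to logarithms. Here neither $k$ nor any $v_i$ is supplied, and the ratios $v_i/v_j$ do not enter the bound. The upper bounds of this section are proved in Appendix C and the lower bound in Appendix D.

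## V. Conclusion and Discussion

A private LASSO can dispense with standardization. When scales are selected together with covariates, and samples are charged only for selected covariates, unknown heterogeneity costs at most logarithmic factors in the minimax problem above. The tails of the covariates do have a polynomial cost, which is described by $\theta(q)$.

The accuracy guarantees assume a known response scale, and those of Section IV assume a well-specified model. The predictor in Theorem IV.1 is piecewise linear, whereas [7]–[9] return a point of the $\ell_1$ ball. We do not determine the optimal rate under that restriction.

Constants and logarithms have not been optimized. In particular, Theorem IV.2 does not cover sparsity proportional to $M$, which is the setting of [4]. A sharp asymptotic analysis of Algorithm 1 in that regime remains open.

## Appendix A: Derivation of the Privacy Guarantee

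We have $|\mathcal W_i|\le M(J+1)\le M^2$. A call makes at most $n/14$ moves and $J$ stops. The mechanism therefore makes at most $M+J(J+1)\le2M^2$ draws, a number that is also $O(M)$. Each draw evaluates $O(NM\log M)$ scores at cost $O(M)$, which gives the running time.

Equivariance follows by replacing $U_i$ with $U_i+\log_2|a_i|$ modulo one, and $\sigma$ with $\sigma\,\mathrm{sgn}(a_i)$.

A draw selects each option with probability proportional to $e^{\Lambda u}$. Let $\mathcal G$ be the event that every draw has score within $1$ of the maximum. Even with $2M^2$ scales per coordinate, a union bound gives

$$\mathbb P(\mathcal G^c)\le10NM^4e^{-\Lambda}\le\delta/10.\tag{7}$$

If a grid point $w$ is not in $\mathcal W_i$, every entry has $|z_\mu|>1$ or $|z_\mu|<1/M$. Hence

$$|G_i(w)|\le1\le\gamma\qquad(w\notin\mathcal W_i).\tag{8}$$

The following lemma charges a draw according to its realized outcome.

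**Lemma A.1.** *Let $P$ be a law on a finite set, let $P'(o)\propto P(o)e^{d(o)}$, and suppose that $\nu\ge1$ and $\nu|d|\le\frac12$. Then*

$$\mathbb E_P\big[(P/P')^\nu e^{-4\nu^2d^2}\big]\le1.$$

*Proof.* For $|a|\le\frac12$ we have $e^{-a-4a^2}\le1-a-a^2$. Indeed, $\log(1-a-a^2)+a+4a^2$ has derivative $a(5-9a-8a^2)/(1-a-a^2)$. It decreases to $0$ on $[-\frac12,0]$, and on $[0,\frac12]$ it rises and then falls to $\frac32-\log4>0$.

Now $P/P'=e^{-d}\,\mathbb E_Pe^d$ and $e^d\le1+d+d^2$. The expectation is thus at most

$$(1-\nu\mathbb Ed-\nu^2\mathbb Ed^2)(1+\mathbb Ed+\mathbb Ed^2)^\nu\le e^{(\nu-\nu^2)\mathbb Ed^2}\le1.\qquad\blacksquare$$

Fix $U$ and neighboring datasets. Consider modified runs in which both use the union of their candidate scales. By (8), an added move has score below $-1$. A draw conditioned on avoiding the added moves has its original law. By the union bound in (7), each modified run is within total variation $\delta/10$ of the original run.

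Given a history, the pool membership and activity of a sample depend only on its own covariates. The scores under the two datasets therefore differ only through the replaced sample.

Let $f$ be one version of that sample's covariate vector. For a move $(i,w,\sigma)$, put $\zeta=\min\{1,|f_i|/(w\tau)\}$ if the sample is active. Put $\zeta=0$ if it is inactive or the option is *stop*. Define $\zeta'$ likewise for the other version.

Since $\tau\le\gamma/m$ and $\tau^2\le1/m$, the sample contributes at most $2\zeta/m$ in absolute value to each of $G_i(w)/\gamma$, $Q_i(w)$ and $Q_i(w/2)$. The difference $d$ between the two values of $\Lambda u$ thus satisfies

$$|d|\le\frac{2\Lambda}{m}(\zeta+\zeta')\le\frac{4\Lambda}{m}.$$

Within one call, the selected options satisfy $\sum\zeta^2\le2$. To see this, take the last move at which the sample is active. That move contributes at most $1$. The earlier ones contribute at most $1$ in total, by the activity condition and because $\tau$ never increases. Along every complete history, therefore,

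$$\sum d^2\le32(J+1)\Lambda^2/m^2.$$

Apply Lemma A.1 successively to the draws with $\nu=m/(8\Lambda)\ge\Lambda/\varepsilon$. The laws $P,P'$ of the modified histories satisfy $\mathbb E_P(P/P')^\nu\le e^{2(J+1)}$. By Markov's inequality,

$$P\big(\log(P/P')>\varepsilon\big)\le e^{2(J+1)-\Lambda}\le\delta/2.$$

Returning to the original runs adds at most $(1+e)\delta/10\le\delta/2$. This proves Theorem III.1. $\blacksquare$

## Appendix B: Derivation of the Optimality Conditions

Fix a call with pool $B$, and compute $\mathrm{top}_i$ within $B$. Let $\mathrm{rest}_i$ be the Euclidean norm of the remaining entries of column $i$ in $B$, and put

$$\omega_i(\gamma)=\gamma\big(\mathrm{rest}_i+\mathrm{top}_i/\sqrt m\big)+\mathrm{top}_i\ \le\ 2\gamma\|F_{B,i}\|+\mathrm{top}_i.\tag{9}$$

The function $\omega_i(\gamma)$ is nondecreasing and $\omega_i(\gamma)/\gamma$ is nonincreasing.

Give each $\mu\in B$ a running prediction $p_\mu$, initially zero. A move adds $\sigma\gamma z_\mu$ to it if $\mu$ is active and $|z_\mu|\le\tau$, and otherwise leaves it unchanged. A sample with $|z_\mu|>\tau$ is inactive after the move. Hence $p_\mu=F_\mu x$ for all active samples. Define

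$$\Phi=\sum_{\mu\in B}\ell(y_\mu-p_\mu)+14\gamma\sum_{i\ \mathrm{admitted}}w_i|x_i|.$$

**Lemma B.1.** *On $\mathcal G$, the following hold throughout the call.*

*(a) Every admitted coordinate has $\|F_{A,i}\|^2\le7w_i^2$ and $\gamma w_i\le2\omega_i(\gamma)$.*

*(b) $|B\setminus A|\le7K/\tau^2$. This is at most $n/2$ after each move and at each record.*

*(c) Each move lowers $\Phi$ by at least $\gamma^2$.*

*(d) Each record minimizes (4), with $\lambda_i=50\,\omega_i(\gamma)$ if $x_i=0$ and $7\gamma w_i\le\lambda_i\le50\,\omega_i(\gamma)$ otherwise.*

*Proof.* On $\mathcal G$, selected moves have score at least $-1$. When *stop* is selected, all scores are at most $1$. We first show that

$$Q_i(w/2)\ge2\quad\Longrightarrow\quad\gamma w\le2\omega_i(\gamma).\tag{10}$$

The $m$ largest entries contribute at most $1$ to $Q_i(w/2)$, so the others contribute at least $1$. If none of the others exceeds $\tau w/2$ in absolute value, then $w\le2\,\mathrm{rest}_i$. Otherwise $\mathrm{top}_i\ge m\tau w/2$, where $m\tau=\min\{\sqrt m,\gamma\}$. Both cases give (10).

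(a) At admission, (2) gives $Q_i(w_i)\le7$ and $Q_i(w_i/2)\ge2$. The truncated samples then become inactive, which gives the first bound. The second follows from (10) and persists as $\gamma$ decreases.

(b) Let $A_j$ be the active set at move $j$, let $z_{j\mu}$ be the normalized entries of that move, and let $\tau$ be the current threshold. An inactive sample exceeded the threshold in force when it left, so

$$\sum_{j:\,\mu\in A_j}\min\{1,z_{j\mu}^2/\tau^2\}\ge1.$$

We have $\min\{1,z^2/\tau^2\}\le\chi(z)/\tau^2$ for the function $\chi$ of any stage. Applying the bound $Q_i(w_i)\le7$ from the time of admission, each move contributes at most $7/\tau^2$ to the sum over $\mu$. The bound $n/2$ follows from the halting rule.

(c) The updated samples have $\sum z_\mu^2\le7$, and $\psi$ is $1$-Lipschitz. The loss thus changes by at most $-\sigma\gamma G_i+\frac72\gamma^2$. Since $x_i\in(\gamma/w_i)\mathbb Z$, there are two cases:

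- If $\sigma x_i\ge0$, the penalty rises by $14\gamma^2$, and $\sigma G_i\ge19\gamma$.
- If $\sigma x_i<0$, the penalty falls by $14\gamma^2$, and $\sigma G_i\ge-9\gamma$.

In both cases $\Phi$ falls by at least $\frac32\gamma^2$.

(d) Put $g_i=\sum_{\mu\in A}F_{\mu i}\psi(y_\mu-F_\mu x)$. By the subgradient conditions for (4), it suffices to show that $|g_i|\le50\,\omega_i$ for all $i$, and that $\mathrm{sgn}(x_i)g_i\ge7\gamma w_i$ when $x_i\ne0$.

At stage $0$, $|g_i|\le\mathrm{top}_i+\sqrt M\,\mathrm{rest}_i\le\omega_i(\gamma_0)$. Consider a later record.

If $i$ is admitted, no active entry is truncated, so $g_i=w_iG_i(w_i)$. Both of its scores are at most $1$. This gives $|g_i|\le21\gamma w_i\le42\,\omega_i$, and $\mathrm{sgn}(x_i)g_i\ge7\gamma w_i$ when $x_i\ne0$.

Suppose that $i$ is not admitted. If $Q_i\le4$ on the whole grid, the column has at most $4m$ non-zero active entries, so $|g_i|\le4\,\mathrm{top}_i$. Otherwise, since $Q_i(w)\to0$ as $w\to\infty$, some grid point has $Q_i(w)\le4<Q_i(w/2)$. The last two terms of (2) then exceed $1$, so $|G_i(w)|\le21\gamma$ if $w\in\mathcal W_i$. By (8), the same holds if $w\notin\mathcal W_i$. At most $4m$ entries are truncated, and (10) gives

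$$|g_i|\le21\gamma w+4\,\mathrm{top}_i\le46\,\omega_i.\qquad\blacksquare$$

**Proof of Theorem III.2.** Let $K_t$ be the number of moves in stage $t$. Lowering $\gamma$ does not increase $\Phi\ge0$, so (c) gives

$$\sum_tK_t\gamma_t^2\le\sum_\mu\ell(y_\mu).\tag{11}$$

The theorem follows from (9), (11) and Lemma B.1, since raising the weight of a zero coordinate preserves optimality. $\blacksquare$

**Proof of (5).** Work on $\mathcal G$. Let $T$ be the stage in the statement, which exists because $\gamma_J^2<10m\le\gamma_0^2$. Up to this stage, $\tau^2=1/m$, and (11) gives $K\le M/(80m)$. Since $M\ge17m$, the halting rule does not apply, and stage $T$ is recorded.

Fix a comparator $x^*$. Put $L=\frac12\|y-Fx^*\|^2$ and $\rho=\sum_i\|F_{\cdot i}\||x_i^*|$. At record $t\le T$, let

$$\Psi_t=\sum_{\mu\in A}\ell(y_\mu-F_\mu x)+7\gamma_t\sum_iw_i|x_i|.$$

Here $\omega_i(\gamma_t)\le3\gamma_t\|F_{\cdot i}\|$, so (d) gives $\Psi_t\le L+150\gamma_t\rho$.

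During stage $t$, only samples active at record $t-1$ are updated. Since $14\gamma_t=7\gamma_{t-1}$, part (c) gives $K_t\gamma_t^2\le\Psi_{t-1}-\Psi_t$. In particular, $\Psi_t$ is nonincreasing, and

$$K_t\gamma_t^2\le\Psi_{t-1}-\Psi_T\le300\gamma_t\rho+(L-\Psi_T)_+.$$

Dividing by $\gamma_t^2$ and summing yields $K\gamma_T^2\le600\gamma_T\rho+\frac43(L-\Psi_T)_+$.

For $|y|\le\frac12$ we have $\frac12(y-[u])^2\le\min\{\frac12,\ell(y-u)\}$. At most $7mK$ samples are inactive, and $m\le\gamma_T^2/10$. The total clipped loss is therefore at most

$$\Psi_T+\tfrac72mK\le\Psi_T+(L-\Psi_T)_++210\gamma_T\rho\le L+360\gamma_T\rho.$$

Dividing by $M$ proves (5), because $360\gamma_T/\sqrt M\le C\Lambda/\sqrt{M\varepsilon}$. $\blacksquare$

## Appendix C: Derivation of the Generalization Bounds

### A. A basic inequality

Let $S$ be the support of $x^{(0)}$. Put $\Delta=x-x^{(0)}$ and $H(d)=\min\{d^2,|d|\}$. For a state $(A,x)$, define

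$$\mathcal H=\sum_{\mu\in A}H(F_\mu\Delta),\qquad \mathcal P=\sum_{i\notin S}\|F_{A,i}\||\Delta_i|,$$

$$V_\gamma(A,x)=\frac{\mathcal H}{8}+\gamma\mathcal P-200\sum_{i\in S}\omega_i(\gamma)\min\{|\Delta_i|,|x_i^{(0)}|\}.$$

**Lemma C.1.** *Consider either the first call or all calls. Let $K_*$ be their total number of moves, and put $\Xi=\Lambda(K_*+1)$. Conditionally on $F$, with probability at least $1-\delta/5$, the event $\mathcal G$ and both of the following hold.*

*(a) Every record at level $\gamma$ has $V_\gamma(A,x)\le\Xi$.*

*(b) If the first $j$ moves of a stage at level $\gamma$ lead from the preceding record $(A,x)$ to $(A',x')$, then*

$$j\gamma^2\le2\Xi-V_\gamma(A,x)-V_\gamma(A',x').$$

*Proof.* For every fixed $d$,

$$\mathbb E\exp\{H(d)/8-\ell(\xi-d)+\ell(\xi)\}\le1.\tag{12}$$

If $|d|\ge2$, this holds because $\ell(\xi-d)-\ell(\xi)\ge|d|-\frac98\ge|d|/8$. If $|d|\le2$, use

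$$\ell(\xi-d)-\ell(\xi)\ge-\xi d+\int_0^{|d|}\min\{a,\tfrac12\}\,da\ge-\xi d+\tfrac38H(d)$$

together with Hoeffding's bound $\mathbb Ee^{\xi d}\le e^{d^2/8}\le e^{H(d)/4}$.

Fix $F$ and $U$. The list of moves, labeled by call and stage, and the current call and stage determine all active sets and running predictions without reference to $y$. There are at most $M^2(2NM^4)^K$ such descriptions with $K$ moves.

Apply (12) and Markov's inequality with deviation $\Lambda(K+1)$ to each description, and sum over $K$. Except with probability $\delta/10$, at all times,

$$X:=\sum_{\mu\in I}\big(\ell(y_\mu-p_\mu)-\ell(\xi_\mu)\big)\ge\frac18\sum_{\mu\in I}H(p_\mu-F_\mu x^{(0)})-\Xi.\tag{13}$$

Here $I$ may be the current active set or that of the preceding record.

Write $D_b(x)=\sum_ib_i(|x_i|-|x_i^{(0)}|)$. Suppose that $0\le b_i\le200\,\omega_i(\gamma)$, and that $b_i\ge\gamma\|F_{A,i}\|$ whenever $x_i\ne0$. Then, term by term,

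$$\mathcal H/8+D_b(x)\ge V_\gamma(A,x).\tag{14}$$

At a record, Lemma B.1(d) gives $X\le-D_\lambda(x)$ with $I=A$. Combining this with (13) and (14) proves (a).

For (b), take $I=A$. Put $a_i=14\gamma w_i$ for coordinates admitted by move $j$, and $a_i=0$ otherwise. During these moves, $X+D_a$ differs from $\Phi$ by a constant, so it falls by at least $j\gamma^2$. By (13), (14) and Lemma B.1(a), its final value is at least $V_\gamma(A',x')-\Xi$.

The preceding record has level $2\gamma$, so its weights satisfy $a_i\le\lambda_i\le100\,\omega_i(\gamma)$. Write $X=2X-X$, and bound the first term by optimality and the second by (13). The initial value of $X+D_a$ is then at most

$$\Xi-\mathcal H/8-D_{2\lambda-a}(x)\le\Xi-V_\gamma(A,x).\qquad\blacksquare$$

### B. Upper bound in Theorem IV.1

We may assume $q\le4$, since $\mathcal C_q(R)\subseteq\mathcal C_4(R)$ for larger $q$. We may also assume $m\le M$, since $\mathcal E(\widehat h)\le1$. Put

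$$\widehat R=M^{-1/q}\sum_i|x_i^{(0)}|\,\|F_{\cdot i}\|_q.$$

Minkowski's inequality gives $\mathbb E\widehat R^q\le R^q$. Define

$$\Theta=\widehat RM^{1/q}m^{1-1/q},\qquad \rho_n=\widehat RM^{1/q}\begin{cases}m^{1/2-1/q},&q\le2,\\ n^{1/2-1/q},&q>2.\end{cases}$$

Hölder's inequality gives $\mathrm{top}_i\le m^{1-1/q}\|F_{\cdot i}\|_q$. For $q\le2$, every remaining entry is at most $m^{-1/q}\|F_{\cdot i}\|_q$ in absolute value, so $\mathrm{rest}_i\le m^{1/2-1/q}\|F_{\cdot i}\|_q$. For $q>2$ and $|B|\le n$, we have $\|F_{B,i}\|\le n^{1/2-1/q}\|F_{\cdot i}\|_q$.

Work on the event of Lemma C.1. Every call has $|B|\le n$ by Lemma B.1(b), so

$$V_\gamma\ge\mathcal H/8-200(2\gamma\rho_n+\Theta),\qquad K_t\gamma_t^2\le2\Xi+400(2\gamma_t\rho_n+\Theta).\tag{15}$$

Set

$$Y=m+\Theta+\Lambda\rho_M+\mathbb I(q>2)\,M\big(\widehat R^2m/M\big)^{q/(q+2)}.$$

Sum the bound on $K_t$ over stages and calls, using $\sum_t\gamma_t^{-1}\le2/\Lambda$, $\sum_t\gamma_t^{-2}\le2/\Lambda^2$ and $\Lambda\ge8(J+1)$. This gives

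$$K_*\le\tfrac12(K_*+1)+C(\rho_M+\Theta/\Lambda),$$

and hence $\Xi\le CY$.

We claim that each call has total squared prediction error at most $CY$ on its returned active set. Put $Y'=C_1Y$, where $C_1\ge1$ is a large constant. If $n<Y'$, the claim holds because each error is at most $1$.

If $n\ge Y'$, then

$$\rho_n^2m\le Y^{3/2}n^{1/2}.\tag{16}$$

For $q\le2$, the left side equals $\Theta^2\le Y^2$. For $2<q\le4$, it is at most $Y^{1+2/q}n^{1-2/q}$, and (16) follows from $2/q\ge\frac12$.

Let $\kappa=\max\{1,\rho_n^2/Y'\}$ and $\gamma_*=\sqrt{Y'/\kappa}$. Then

$$\gamma_*\ge\Lambda,\qquad \gamma_*\rho_n\le Y',\qquad \kappa m\le\sqrt{Yn},$$

where the last bound uses (16) and $m\le Y$. As long as $\gamma\ge\gamma_*$, (15) gives $K+1\le C\kappa$, with $C$ independent of $C_1$. Therefore

$$\frac{14(K+1)}{\tau^2}\le C\Big(\kappa m+\frac{(\kappa m)^2}{Y'}\Big)\le Cn\big(C_1^{-1/2}+C_1^{-1}\big)\le n.$$

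The call does not halt at these levels, so it returns a level $\gamma\le2\gamma_*$. Lemma C.1(a) and (15) give $\mathcal H\le CY'$. The claim follows from $([F_\mu x]-F_\mu x^{(0)})^2\le H(F_\mu\Delta)$.

The returned active sets partition the sample, since $|B_{J+1}|<1$. On each of them, (3) uses the corresponding vector. Including the failure event,

$$\mathbb E\,\frac1M\sum_\mu\big(\widehat h(F_\mu)-F_\mu x^{(0)}\big)^2\le\frac{C\Lambda\,\mathbb EY}{M}+\delta\le CR^{4/3}\Lambda\Big(\frac{\Lambda}{\sqrt M}+\Big(\frac mM\Big)^{\theta(q)}\Big).$$

Finally, replace sample $\mu$ in the training data by an independent copy, which makes $F_\mu$ a test point. The squared error lies in $[0,1]$. By privacy, $\mathbb E\,\mathcal E(\widehat h)$ is at most $e^\varepsilon$ times the left side above, plus $\delta$. Substituting $m$ completes the proof. $\blacksquare$

### C. Proof of Theorem IV.2

We first control the design by the small-ball and sparsification arguments of [22], [23].

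By Gaussian tail bounds, except with probability $\delta/4$,

$$|F_{\mu i}|\le\sqrt{\Lambda v_i},\qquad \|F_{\cdot i}\|^2\le2Mv_i,\qquad \|Fx^{(0)}\|^2\le2M$$

for all $\mu$ and $i$. Thus $\omega_i(\gamma)\le C\sqrt{Mv_i}\,(\gamma+\vartheta)$, where $\vartheta=m\sqrt{\Lambda/M}$.

Let $r=\lfloor cM/\Lambda\rfloor\ge2$. For $r$-sparse $b$, the sets $\{f:|f^\top b|\ge\|b\|_\Sigma/10\}$ have probability at least $0.92$. Their shatter coefficient satisfies $\Pi\le N^r(M+1)^{2r+2}$. The Vapnik–Chervonenkis inequality [24, Theorem 12.5] bounds the probability of a uniform deviation larger than $a$ by $8\Pi e^{-Ma^2/32}$.

Except with probability $\delta/4$, each of these sets therefore contains at least $7M/8$ rows. For every $I$ with $|I|\ge M/4$, the quadratic form of

$$E=F_I^\top F_I-\frac{M}{800}\Sigma$$

is then nonnegative on $r$-sparse vectors.

Given $\Delta\neq0$, put $\rho=\sum_i\|F_{I,i}\||\Delta_i|$. Let $b$ be the average of $r$ independent vectors, each equal to $\rho\,\mathrm{sgn}(\Delta_i)e_i/\|F_{I,i}\|$ with probability $\|F_{I,i}\||\Delta_i|/\rho$. Then $0\le\mathbb E\,b^\top Eb\le(1-1/r)\Delta^\top E\Delta+\rho^2/r$, so

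$$\frac{M}{800}\|\Delta\|_\Sigma^2\le\|F_I\Delta\|^2+\frac{\rho^2}{r-1}.$$

For $|A|\ge M/2$, take $I=\{\mu\in A:|F_\mu\Delta|\le\max(1,4\mathcal H/M)\}$. This set has at least $M/4$ elements, and $\|F_I\Delta\|^2\le\mathcal H\max(1,4\mathcal H/M)$.

Since $\sum_{i\in S}\sqrt{v_i}|\Delta_i|\le\sqrt{\bar k}\,\|\Delta\|_\Sigma$ and $\bar k/r$ is small, the contribution of $S$ to $\rho$ can be absorbed into the left side. We obtain

$$\sqrt M\|\Delta\|_\Sigma\le C\Big(\sqrt{\mathcal H}+\frac{\mathcal H}{\sqrt M}+\sqrt{\frac\Lambda M}\,\mathcal P\Big).\tag{17}$$

Put $W=\sqrt{\bar k}(\gamma+\vartheta)$. The subtracted term in $V_\gamma$ is at most $CW\sqrt M\|\Delta\|_\Sigma$. If $W\le c\sqrt M$ for a small constant $c$, then (17) and $\gamma\ge\Lambda$ give

$$V_\gamma\ge\mathcal H/16+\gamma\mathcal P/2-CW^2.\tag{18}$$

Now apply Lemma C.1 to the first call. By Lemma B.1(b), $|A|\ge M/2$ at each record and after each move. When $W\le c\sqrt M$, Lemma C.1(b) and (18) yield

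$$K_t\gamma_t^2\le C\bar k(\gamma_t^2+\vartheta^2)+2\Xi.\tag{19}$$

When $W>c\sqrt M$, the same bound follows from (11), because $\sum_\mu\ell(y_\mu)\le3M$. Dividing (19) by $\gamma_t^2$ and summing gives $\Xi\le C\bar k(\Lambda^2+\vartheta^2)$.

Let $\gamma_*=\max\{\Lambda,C_2\sqrt{\bar k}\,\vartheta\}$, where $C_2\ge1$ is a large constant. As long as $\gamma\ge\gamma_*$, (19) gives $K+1\le C\bar k\Lambda$, with $C$ independent of $C_2$. The sample size assumption then implies

$$14(K+1)/\tau^2\le C\bar k\Lambda m+CM/C_2^2\le M.$$

The returned level is therefore at most $2\gamma_*$. The same assumption makes $\bar k\gamma_*^2/M$ as small as required, so (18) applies at that level. Lemma C.1(a) gives $\mathcal H+\gamma\mathcal P\le C\bar k\gamma_*^2\le M$. By (17), $\|\Delta\|_\Sigma^2\le C\bar k\gamma_*^2/M$, which is the stated bound. $\blacksquare$

## Appendix D: Derivation of the Lower Bounds

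The assumptions give $\delta/\varepsilon\le1/50$. For datasets differing in at most $1/\varepsilon$ samples, group privacy gives $P(E)\le eP'(E)+e/50$. Consequently,

$$P(E^c)+P'(E)\ge\tfrac13.\tag{20}$$

Unused covariates are set to zero in all the constructions below.

**Converse in Theorem III.3.** Let one column be the indicator of $n_0=\lfloor1/\varepsilon\rfloor$ rows. Give these rows a common response, either $\frac12$ or $-\frac12$, and give the other rows response $0$. Then $\mathrm{OPT}_\lambda\le\frac\lambda2\sqrt{n_0/M}$.

By (20), on one of the two datasets the prediction fails to have the correct sign with probability at least $1/6$. The training loss is then at least $n_0/(8M)$, which exceeds $\mathrm{OPT}_\lambda$ for the stated $\lambda$. $\blacksquare$

**Exponents $1-1/q$ and $q/(q+2)$.** We use the private form of Assouad's method [25]. Put $n=M\varepsilon$. Take $k\le n$ types, each of probability $1/(10n)$. Type $j$ has covariate vector $f^{(j)}$ and response $b_j/2$, where $b$ is uniform on $\{\pm1\}^k$. The remaining probability is placed at $(0,0)$.

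With probability at least $0.9$, type $j$ occurs at most $1/\varepsilon$ times. Conditionally on the types, (20) then applies to a flip of $b_j$. Summing over $j$, every private predictor has average excess error at least $ck/n$.

Two choices make these laws members of $\mathcal C_q(1)$ with $\xi=0$. In both, $\|f_i\|_{L_q}\le1$.

- Take $k=\lfloor n^{1/q}\rfloor$, $f^{(j)}=n^{1/q}e_j$ and $x^{(0)}=n^{-1/q}b/2$. Then $\|x^{(0)}\|_1\le1$, and the error is at least $cn^{-(1-1/q)}$.
- Let $k$ be the largest power of two not exceeding $n^{2/(q+2)}$, and let $\mathsf H$ be a $k\times k$ Hadamard matrix. Let $f^{(j)}$ be $(n/k)^{1/q}$ times row $j$, and put $x^{(0)}=(k/n)^{1/q}\mathsf H^{-1}b/2$. Since $\|\mathsf H^{-1}b\|_2=1$, we have $\|x^{(0)}\|_1\le\sqrt k\,(k/n)^{1/q}\le1$. The error is at least $cn^{-q/(q+2)}$.

**Exponent $2/3$ and the sampling term.** These rates are known for bounded covariates [7], [8]. We give a score argument, following [26], that covers arbitrary predictors.

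Let $f$ be uniform on $\{\pm1\}^k$, and let $y=\pm\frac14$ have conditional probability $(1+4y\beta^\top f)/2$. Give the $\beta_i$ independent densities $a^{-1}\cos^2(\pi\beta_i/2a)$ on $[-a,a]$, where $a=1/(2k)$. These laws belong to every $\mathcal C_q(1)$, with $x^{(0)}=\beta/4$.

Given a predictor $h$, let $\widehat\beta$ be the projection of $4\mathbb E_f[fh(f)]$ onto $[-a,a]^k$. Bessel's inequality gives

$$r^2:=\mathbb E\|\widehat\beta-\beta\|^2\le16\,\mathbb E\,\mathcal E(h).$$

The score of sample $\mu$ is $Z_\mu=4y_\mu F_\mu^\top/(1+4y_\mu F_\mu\beta)$. Given $\beta$, it is centered, its entries are bounded by $2$, and its covariance is at most $4I$. Put $T_\mu=\langle\widehat\beta-\beta,Z_\mu\rangle$, so that $|T_\mu|\le2$.

The prior has Fisher information $\pi^2/a^2$ per coordinate. Integration by parts in $\beta$ and the Cauchy–Schwarz inequality give

$$k\le2\pi rk^{3/2}+\sum_\mu\mathbb ET_\mu,\qquad \sum_\mu\mathbb ET_\mu\le2r\sqrt{Mk}.\tag{21}$$

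Taking $k=\lceil\sqrt M\rceil$ yields $r^2\ge cM^{-1/2}$.

Now define $T'_\mu$ with the same $Z_\mu$, but with $\widehat\beta$ computed after resampling sample $\mu$. Then $\mathbb ET'_\mu=0$ and $\mathbb E|T'_\mu|\le2r$. Applying privacy to the positive and negative parts gives

$$\mathbb ET_\mu\le(e^\varepsilon-1)\,\mathbb E|T'_\mu|+4\delta\le4\varepsilon r+4\delta.$$

By (21), $k\le2\pi rk^{3/2}+4nr+4/50$. Taking $k=\lceil n^{2/3}\rceil$ yields $r^2\ge cn^{-2/3}$.

Each construction uses at most $M$ covariates and a fixed law of $f$. The largest of the four lower bounds gives the second part of Theorem IV.1. $\blacksquare$
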